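\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Exact small deviation bounds for independent sums with a variance
constraint: A common refinement of the Cantelli and Feige inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be a sum of independent mean-zero random variables $X_i\ge -m_i$.
For $m_i=1$, Guo, He, Ling and Liu proved $\Prob[S<1]\ge 0.1798$ by bounding
this probability in terms of $\Var S$. The optimal constant $1/e$ and the more
general conjecture of Samuels have since been established, but neither uses the
variance. We determine the exact minimum of $\Prob[S<\delta]$ subject to
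$\Var S\le D$, for every $\delta>0$, every $D\ge0$ and all $m_1,\dots,m_n$.
The inequalities of Cantelli and Samuels are the cases of small and large $D$.
In Feige's setting we obtain $\Prob[S<1]\ge(1+1/\sigma)^{-\sigma}>1/e$, where
$\sigma$ is the standard deviation of $S$. This is attained for every positive
integer $\sigma$.
\end{abstract}

\begin{keyword}
moment problem \sep small deviation \sep Feige's inequality \sep
Samuels' inequality \sep Cantelli's inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider the probability
\begin{equation}\label{eq:problem}
\Prob[S<\delta],\qquad S=\sum_{i=1}^n X_i,
\end{equation}
where the $X_i$ are independent with mean zero and $\delta>0$. If $\Var S\le D$,
Cantelli's inequality \cite{Cantelli} gives the lower bound
$\delta^2/(\delta^2+D)$. Like the exponential inequalities of Bennett
\cite{Bennett} and Hoeffding \cite{Hoeffding}, it says little when $\delta$ is
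small compared with $\sqrt D$.

Feige \cite{Feige} showed that a lower bound on the summands is enough in this
regime. If $X_i\ge-1$ for all $i$, then
\begin{equation}\label{eq:feige}
\Prob[S<1]\ge\alpha
\end{equation}
with $\alpha=1/13$, and he conjectured $\alpha=1/e$. Moment methods raised the
constant \cite{HZZ,Garnett}. Guo, He, Ling and Liu \cite{GHLL} reached $0.1798$
by using, after a truncation, a moment problem for small variance and the
Berry--Esseen theorem for large variance. In 2026 the conjecture was proved by
Fu et al.\ \cite{Fu} and by Nie and Wei \cite{NW}, building on Vlassis and
Thomas \cite{VT}. Zhi Ling \cite{Ling} then proved Samuels' conjecture
\cite{Samuels}, which gives the minimum of \eqref{eq:problem} for all $\delta$
under constraints $X_i\ge-m_i$. Han and Nie \cite{HN} refined that result in
terms of the conditional mean $\E[S\mid S<\delta]$. Table~\ref{tab:history}
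lists the bounds for \eqref{eq:feige}.

\begin{table}[ht]
\centering
\caption{Lower bounds on $\Prob[S<1]$ when $X_i\ge-1$.}\label{tab:history}
\begin{tabular}{lll}
\hline
Source & Bound & Further data used\\
\hline
Feige \cite{Feige} & $1/13$ & \\
He, Zhang and Zhang \cite{HZZ} & $1/8$ & \\
Garnett \cite{Garnett} & $0.14$ & \\
Guo, He, Ling and Liu \cite{GHLL} & $0.1798$ & \\
Fu et al.\ \cite{Fu}, Nie and Wei \cite{NW} & $(1+1/n)^{-n}$ & $n$\\
Han and Nie \cite{HN} & exact minimum & $\E[S\mid S<1]$\\
Theorem~\ref{thm:feige} & exact minimum & $\Var S\le D$\\
\hline
\end{tabular}
\end{table}

These results do not determine how the worst case depends on the variance. Our
main contribution, Theorem~\ref{thm:main}, is the exact solution of the moment
problem
\begin{equation}\label{eq:MP}
\begin{aligned}
\mathbf{opt}(D)=\min\quad&\Prob[S<\delta]\\
\text{subject to}\quad&X_1,\dots,X_n\text{ independent},\\
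&\E X_i=0,\quad X_i\ge-m_i,\quad \Var S\le D,
\end{aligned}
\end{equation}
for all values of the parameters. For $\delta=m_i=1$ and $D>0$ it gives
\begin{equation}\label{eq:headline}
\Prob[S<1]\ \ge\ \frac{(k+1)(k+\theta)^k}{(k+1+\theta)^{k+1}}
\ \ge\ \Bigl(1+\frac1{\sqrt D}\Bigr)^{-\sqrt D}\ >\ \frac1e,
\end{equation}
where $k=\lfloor\sqrt D\rfloor$ and $\theta=(D-k^2)/(2k+1)$. The first bound is
attained for every $D$. In particular, the number of summands in the bound
$(1+1/n)^{-n}$ may be replaced by the standard deviation of the sum.

The proof goes through the quantity $a=-\E[S\mid S<\delta]$, which is also
central in \cite{Ling,HN}. It is organized as follows.
\begin{itemize}
\item The inequality of Han and Nie bounds \eqref{eq:problem} from below in
terms of $a$. What we have to supply is a sharp upper bound on $a$ in terms of
the variance.
\item For two-point summands, a covariance computation gives such a bound up to
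a small error (Section~\ref{sec:form}).
\item An induction removes the error when $\delta\ge\frac12\max_i m_i$
(Section~\ref{sec:two}). Smaller $\delta$ can be treated directly.
\item The variance constraint obstructs the usual reduction to two-point
summands. We get around this by a correlation argument
(Section~\ref{sec:general}).
\end{itemize}

\section{A conditional mean formulation of the moment problem}\label{sec:form}

Let $m_1\ge\dots\ge m_n>0$, and put $M_k=\sum_{i\le k}m_i$ and
$Q_k=\sum_{i\le k}m_i^2$. For $0\le a\le M_n$ let
\[
z_i=\min\{m_i,(a-M_{i-1})_+\},\qquad r=a+\delta,
\]
so that $\sum_i z_i=a$. Consider independent variables
\begin{equation}\label{eq:extremal}
X_i=\begin{cases}-z_i&\text{with probability }1-z_i/r,\\
r-z_i&\text{with probability }z_i/r.\end{cases}
\end{equation}
For $a=M_k$ these are Samuels' examples, and for general $a$ they are among the
equality cases in \cite{HN}. Their sum is below $\delta$ exactly when every
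$X_i$ takes its lower value. So $\Prob[S<\delta]$ and $\Var S$ are,
respectively,
\[
G(a)=\prod_{i=1}^n\Bigl(1-\frac{z_i}{r}\Bigr),\qquad
F(a)=\sum_{i=1}^n z_i(r-z_i).
\]

\begin{prop}\label{prop:F}
The function $F$ is increasing and convex. For $0\le k<n$,
\begin{equation}\label{eq:lines}
F(a)\ge(\delta+2M_k)a-M_k^2-Q_k,
\end{equation}
with equality on $[M_k,M_{k+1}]$. Lowering or deleting some of the $m_i$ does
not decrease $F(a)$, as long as $a$ stays in the domain.
\end{prop}

\begin{proof}
On $[M_k,M_{k+1}]$ we have $F(a)=ar-Q_k-(a-M_k)^2$, which equals the right side
of \eqref{eq:lines}. Thus $F$ is continuous and piecewise linear with positive
increasing slopes. The vector $z$ majorizes every vector $c$ with
$0\le c_i\le m_i$ and $\sum c_i=a$. Hence $F(a)$ is the minimum of
$\sum c_i(r-c_i)$ over such $c$, which gives the last assertion.
\end{proof}

For a mean-zero variable $S$ and a real $t$ with $\Prob[S<t]>0$, the
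\emph{parameters of $S$ at threshold $t$} are
\[
a=-\E[S\mid S<t],\qquad r=a+t=\E[t-S\mid S<t],\qquad V=\Var(S\mid S<t).
\]
Here $r>0$, and $a$ is nonnegative and nonincreasing in $t$. The condition
$\Prob[S<t]>0$ always holds for $t>0$.

\begin{theorem}[{Han and Nie \cite[Theorem 1.2]{HN}}]\label{thm:HN}
Let $X_i\ge-m_i$ be independent with mean zero, let $\delta>0$, and let
$a=-\E[S\mid S<\delta]$. Then $\Prob[S<\delta]\ge G(a)$.
\end{theorem}

We use this only for finitely supported variables, and the appendix gives their
argument in that case. The next two lemmas relate $a$ to the variance. The first
comes from a standard proof of Cantelli's inequality, with the remainder kept.

\begin{lemma}\label{lem:cantelli}
Let $S$ have mean zero, finite variance, and parameters $a,r,V$ at a threshold
$\delta>0$. Then $\Var S\ge\delta a+\delta V/r$.
\end{lemma}

\begin{proof}
Let $p=\Prob[S<\delta]$. If $p=1$, equality holds. Otherwise
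$\beta=\E[S\mid S\ge\delta]=pa/(1-p)$ is at least $\delta$, and
\[
\Var S\ge p(V+a^2)+(1-p)\beta^2=pV+a\beta .
\]
Finally, $pr=\E(\delta-S)_+\ge\delta$.
\end{proof}

A \emph{two-point system} is a family of independent mean-zero variables
$X_i\in\{-m_i,b_i\}$ with $b_i>0$ and $m_1\ge\dots\ge m_n>0$. Then
$\Var X_i=m_ib_i$. The threshold in the next lemma may be negative.

\begin{lemma}\label{lem:cov}
Let the sum $S$ of a two-point system have parameters $a,r,V$ at a threshold
$t$. For $0\le k<n$,
\[
\Var S\ge ar+V-Q_k-m_{k+1}(a-M_k).
\]
\end{lemma}

\begin{proof}
For every real $w$,
\[
\E[-X_i(w-X_i)_+]\le m_ib_i\Prob[X_i<w]+m_i\,\E[-X_i\one_{\{X_i<w\}}].
\]
Indeed, both sides are $0$ for $w\le-m_i$, and both are $m_ib_i$ for $w>b_i$. In
between, the inequality reduces to $w+m_i\le b_i+m_i$.

Take $w=t-\sum_{j\ne i}X_j$, average, sum over $i$, and divide by $\Prob[S<t]$.
With $a_i=-\E[X_i\mid S<t]$, this gives
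\[
ar+V=\E[-S(t-S)\mid S<t]\le\Var S+\sum_i m_ia_i .
\]
We have $\sum a_i=a$ and $a_i\le m_i$. Also $a_i\ge0$, because
$\E[-X_i\one_{\{X_i<w\}}]\ge0$ for all $w$. Therefore
\[
\sum_i(m_i-m_{k+1})a_i\le\sum_{i\le k}(m_i-m_{k+1})m_i=Q_k-m_{k+1}M_k .
\qedhere
\]
\end{proof}

\section{A combination of the variance and conditional mean bounds}

\subsection{Two-point summands}\label{sec:two}

The following theorem is the main step. We will apply it with $\delta\ge m_1/2$.
The weaker hypothesis is needed because the induction lowers the threshold.
Induction by deleting a two-point summand also appears in \cite{Ling}, where it
is used to bound the probability.

\begin{theorem}\label{thm:two}
Let the sum $S$ of a two-point system have parameters $a,r,V$ at a threshold
$\delta>0$. If $\delta\ge\min\{\sqrt V,\,m_1/2\}$, then $\Var S\ge F(a)$.
\end{theorem}

\begin{proof}
We use induction on $n$. Rescale so that $m_1=1$, and suppose for a
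contradiction that $\sigma^2:=\Var S<F(a)$.

If $a\le1$, then $F(a)=\delta a$ and Lemma~\ref{lem:cantelli} is contradicted.
This covers $n=1$. So $M_k<a\le M_{k+1}$ for some $1\le k<n$. Write
\begin{gather*}
M=M_k,\qquad Q=Q_k,\qquad \mu=m_{k+1},\\
\theta=a-M\in(0,\mu],\qquad \psi=\theta(\mu-\theta),\qquad \kappa=\delta+2M .
\end{gather*}
Our assumption reads
\begin{equation}\label{eq:assume}
\sigma^2<F(a)=ar-Q-\theta^2=\kappa a-M^2-Q .
\end{equation}
Lemma~\ref{lem:cov} gives $\sigma^2\ge F(a)+V-\psi$. With the hypothesis on
$\delta$, it follows that
\begin{equation}\label{eq:smallV}
V<\psi\le\theta(1-\theta)\le\tfrac14,\qquad \delta\ge\sqrt V .
\end{equation}

\medskip\noindent\emph{Step 1: conditioning on $X_1$.}
Put $b=b_1$ and $u=b+1$. Then $X_1$ equals $-1$ with probability $b/u$ and $b$
with probability $1/u$. The sum $T=S-X_1$ has variance $\sigma^2-b$. Let
$a',r',V'$ be its parameters at threshold $\delta+1$, and set
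\[
\eta=r-u,\qquad h=r'-r,\qquad
y=\frac{\Prob[T<\delta-b]}{\Prob[T<\delta+1]} .
\]
Then $a'=a-1+h$. Since $\delta+1\ge m_2/2$, the induction hypothesis applies to
$T$ at threshold $\delta+1$. By \eqref{eq:lines} for $m_2,\dots,m_n$ with index
$k-1$,
\[
\sigma^2-b\ge(\kappa-1)a'-(M-1)^2-(Q-1)=F(a)-(r-1)+(\kappa-1)h .
\]
Hence
\begin{equation}\label{eq:delete}
(\kappa-1)h<\eta .
\end{equation}

If $y=0$, then $\{S<\delta\}$ is, up to a null set, the event that $X_1=-1$ and
$\delta-b\le T<\delta+1$. In that case $r=r'\le u$, contrary to
\eqref{eq:delete}. So $y>0$, and $T$ has parameters $a'',r'',V''$ at threshold
$\delta-b$. Put $g=r-r''$, so that $a''=a+b-g$. We have
\begin{equation}\label{eq:relations}
bh=yg,\qquad \eta+h=r'-u\le yr'' .
\end{equation}
The first relation is $r=(br'+yr'')/(b+y)$, obtained by conditioning on $X_1$.
The second follows by averaging $\delta+1-T\le u+(\delta-b-T)_+$ over
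$\{T<\delta+1\}$. From \eqref{eq:delete} and \eqref{eq:relations} we get
$\kappa h<yr''$, that is,
\begin{equation}\label{eq:first}
\kappa g<br'' .
\end{equation}

\medskip\noindent\emph{Step 2: we show that $\eta\le\delta$.}
Suppose that $\eta>\delta$. We first check that the induction hypothesis also
applies to $T$ at threshold $\delta-b$.

The event $\{T<\delta-b\}$ is contained in $\{S<\delta\}$. Let $\varepsilon>0$
be its conditional probability given $S<\delta$. Given $T<\delta-b$, the
variance of $S$ is $b+V''$. On the rest of $\{S<\delta\}$ we have
$\delta-S\le u$, so $(\delta-S-r)^2\ge\eta^2\ge V$ by \eqref{eq:smallV}. Thus
$V\ge\varepsilon(b+V'')+(1-\varepsilon)V$, which gives $V''\le V-b$. Since
$0<V<1/4$,
\[
\sqrt{V''}\le\sqrt V-\frac{b}{2\sqrt V}<\sqrt V-b\le\delta-b .
\]
So $\delta-b>0$ and the hypothesis holds.

Apply the induction hypothesis at both thresholds. By the last assertion of
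Proposition~\ref{prop:F}, we may use \eqref{eq:lines} with the original
$m_1,\dots,m_n$ and index $k$. This gives
\[
\sigma^2-b+M^2+Q\ge\max\{(\kappa+1)a',\ (\kappa-b)a''\}.
\]
The left side is less than $\kappa a-b$ by \eqref{eq:assume}. Put
\[
L=\kappa+1-a-b=(\delta-b)+(M-\theta)+1>0 .
\]
Substituting for $a'$ and $a''$, we obtain
\begin{equation}\label{eq:L}
(\kappa+1)h<L,\qquad (\kappa-b)g>bL .
\end{equation}
In particular $g>0$, and so $h>0$. Eliminating $y$ from \eqref{eq:relations}
gives $g(\eta+h)\le bh(r-g)$, or equivalently $br/g\ge\eta/h+u$. Multiplying by
$L$ and using \eqref{eq:L},
\[
r(\kappa-b)>\eta(\kappa+1)+uL=r(\kappa+1)-u(a+b).
\]
This says $a+b>r$, that is, $b>\delta$. But we showed $b<\delta$. Hence
$\eta\le\delta$.

\medskip\noindent\emph{Step 3: we show that $0<g<\theta$.}
By Step 2, $b=r-1-\eta\ge a-1\ge\theta$. From $a''\ge a'$ we get $g+h\le u$.
As $g$ and $h$ have the same sign, $g\le u$. Apply Lemma~\ref{lem:cov} to $T$ at
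threshold $\delta-b$ with index $k-1$, and use $\mu\le1$:
\[
\sigma^2\ge b+a''r''-(Q-1)-\mu(\theta+u-g)\ge a''r''-Q-\mu\theta+g .
\]
Since $a''r''=ar-ag+(b-g)r''$, comparison with \eqref{eq:assume} yields
\begin{equation}\label{eq:second}
(b-g)r''<(a-1)g+\psi .
\end{equation}
If $g\le0$, the left side is at least $br>\theta\ge\psi$, which is impossible.
So $g>0$, and then $h>0$ and $\eta>0$ by \eqref{eq:relations} and
\eqref{eq:delete}. Combining \eqref{eq:first} and \eqref{eq:second},
\[
g(g+1-2\theta)=g\bigl(\kappa-(a-1)-r''\bigr)<\psi\le\theta(1-\theta).
\]
This means $(g-\theta)(g+1-\theta)<0$. Therefore
\begin{equation}\label{eq:g}
0<g<\theta,\qquad r''>\delta+M .
\end{equation}

\medskip\noindent\emph{Step 4: the case $k\ge2$.}
Here $M-1\ge m_2\ge\mu\ge\theta$. By $b\ge a-1$ and \eqref{eq:g}, the left side
of \eqref{eq:second} exceeds $(M-1)M$. The right side is at most
\[
(a-1)\theta+\psi=\theta(M-1+\mu)\le(M-1)M .
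\]
This is a contradiction.

\medskip\noindent\emph{Step 5: the case $k=1$.}
Put $c=\delta+1$. Now $r=c+\theta$, $r''>c$, $a'=\theta+h$ and
$F(a)=c\theta+r-1$. Lemma~\ref{lem:cantelli} for $T$ at threshold $c$ gives
$\sigma^2-b\ge c(\theta+h)+cV'/r'$. By \eqref{eq:assume},
\begin{equation}\label{eq:k1}
\eta r'/c>hr'+V' .
\end{equation}

To bound $V'$, let $U=\delta-b-T$. The product $U(U-r'')$ has conditional mean
$V''\ge0$ given $U>0$, and it is nonnegative when $U\le0$. So its conditional
mean given $T<c$ is nonnegative. Under that conditioning $U$ has mean $\eta+h$
and variance $V'$. Hence $V'\ge(\eta+h)(r''-\eta-h)$, and
\[
hr'+V'\ge\eta(r''-\eta)+h(r+r''-2\eta).
\]
Inserting this in \eqref{eq:k1} and dividing by $\eta$, we get
\begin{equation}\label{eq:B}
\frac rc>r''-\eta+\frac h\eta B,\qquad\text{where }
B=r+r''-2\eta-\frac\eta c .
\end{equation}
Since $b\le c-\eta$, $r\ge c$, $r''\ge c$ and $0<\eta\le c-1$,
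\[
cB-br''\ge cr-2c\eta-\eta+\eta r''\ge c^2-(c+1)\eta\ge1 .
\]
Also $h/\eta\ge g/(br'')$ by \eqref{eq:relations}. So $(h/\eta)B\ge g/c$, and
\eqref{eq:B} gives $r''/c>r''-\eta$. Thus $\eta>\delta r''/c>\delta$,
contradicting Step 2.
\end{proof}

\subsection{General summands}\label{sec:general}

\begin{theorem}\label{thm:main}
For all $m_1\ge\dots\ge m_n>0$, $\delta>0$ and $D\ge0$, the value of
\eqref{eq:MP} is
\[
\mathbf{opt}(D)=\min\{G(a):\ 0\le a\le M_n,\ F(a)\le D\},
\]
and it is attained by variables of the form \eqref{eq:extremal}. If $a_D$ is the
largest $a\in[0,M_n]$ with $F(a)\le D$, then the minimum occurs at $a_D$ or at
one of the points $M_k\le a_D$.
\end{theorem}

\begin{proof}
The variables \eqref{eq:extremal} attain the stated value. On $[M_k,M_{k+1}]$,
\begin{equation}\label{eq:Gpiece}
G(a)=\frac{\delta+M_k}{r}\prod_{i\le k}\Bigl(1-\frac{m_i}r\Bigr).
\end{equation}
As observed in \cite{HN}, this is log-concave in $1/r$, which gives the last
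assertion. It remains to prove the lower bound for a feasible system.

We may assume that every $X_i$ has finite support. Indeed, with the other laws
fixed, $\Prob[S<\delta]=\E\varphi(X_i)$ for a bounded measurable $\varphi$. By
Richter's theorem \cite{Richter}, the expectations of finitely many integrable
functions under a law on $[-m_i,\infty)$ are matched by a finitely supported law
on that set. Apply this to $x$, $x^2$ and $\varphi(x)$, for each $i$ in turn.

\medskip\noindent\emph{Case $\delta\ge m_1/2$.}
The mean-zero laws on a finite set form a polytope whose vertices have at most
two atoms. So each $X_i$ is a finite mixture of mean-zero laws on
$[-m_i,\infty)$ with at most two atoms, which we call its components. Let
$\Lambda_i$ be the randomly chosen component of $X_i$, with the pairs
$(\Lambda_i,X_i)$ independent. Put $A=\{S<\delta\}$. For a component $\ell$ of
$X_i$ with positive weight, let $v_i(\ell)$ be its variance, and let
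$q_i(\ell)=\Prob[A\mid\Lambda_i=\ell]$.

Suppose two such components $\ell\ne\ell'$ satisfy $v_i(\ell)\le v_i(\ell')$ and
$q_i(\ell)\le q_i(\ell')$. Moving all the weight of $\ell'$ to $\ell$ increases
neither $\Var S$ nor $\Prob[A]$, and it reduces the total number of components.
After finitely many such moves, $v_i$ and $q_i$ are oppositely ordered for every
$i$. It suffices to treat the resulting system. Chebyshev's association
inequality gives
\[
\E[v_i(\Lambda_i)\mid A]
=\frac{\E[v_i(\Lambda_i)q_i(\Lambda_i)]}{\E q_i(\Lambda_i)}
\le\E v_i(\Lambda_i)=\Var X_i .
\]

Given $\Lambda=(\Lambda_1,\dots,\Lambda_n)$, the nonzero summands form, after
reordering, a two-point system whose lower values are all at least
$-m_1\ge-2\delta$. Let $a(\Lambda)$ be the parameter $a$ of their sum at
threshold $\delta$. Theorem~\ref{thm:two} and Proposition~\ref{prop:F} give
$\sum_i v_i(\Lambda_i)\ge F(a(\Lambda))$. This also holds if all summands are
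zero. The parameter of $S$ itself is $a=\E[a(\Lambda)\mid A]$. Since $F$ is
convex,
\[
F(a)\le\E[F(a(\Lambda))\mid A]\le\sum_i\E[v_i(\Lambda_i)\mid A]\le D .
\]
Theorem~\ref{thm:HN} gives $\Prob[A]\ge G(a)$, which settles this case.

\medskip\noindent\emph{Case $\delta<m_1/2$.}
Rescale so that $m_1=1$, and let $a=-\E[S\mid S<\delta]$. We have
$\Prob[S<\delta]\ge G(a)$ by Theorem~\ref{thm:HN} and $\delta a\le D$ by
Lemma~\ref{lem:cantelli}. If $a\le1$, then $F(a)=\delta a\le D$ and we are done.

If $a>1$, then $F(1)=\delta\le D$, so it is enough to show
$G(a)\ge G(1)=\delta/(1+\delta)$. Put $s=r-1>\delta$. Since
$1-z/r\ge(1-1/r)^z$ for $0\le z\le1$,
\[
-\log G(a)\le(s+1-\delta)\log(1+1/s).
\]
The right side is decreasing in $s>0$, because the trapezoid bound for
$\int_s^{s+1}dx/x$ gives
\[
\log\Bigl(1+\frac1s\Bigr)\le\frac{s+1/2}{s(s+1)}<\frac{s+1-\delta}{s(s+1)} .
\]
Its value at $s=\delta$ is $-\log G(1)$, as required.
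\end{proof}

For $D\le\delta m_1$ the theorem gives Cantelli's value
$\delta^2/(\delta^2+D)$. For $D\ge F(M_n)$ it gives $\min_kG(M_k)$, which is
Samuels' inequality \cite{Ling}.

\section{Example: the exact form of Feige's inequality at each variance}

\begin{theorem}\label{thm:feige}
Let $X_1,\dots,X_n$ be independent with $\E X_i=0$, $X_i\ge-1$ and
$\Var S\le D$, where $D>0$. Let $\delta\ge1$, let $k\ge0$ be the largest integer
with $k(k+\delta-1)\le D$, and put
$\theta=\bigl(D-k(k+\delta-1)\bigr)/(2k+\delta)$. Then
\[
\Prob[S<\delta]\ge
\frac{(k+\delta)(k+\delta+\theta-1)^k}{(k+\delta+\theta)^{k+1}},
\]
and the bound is attained whenever $n\ge k+\theta$. In particular,
\eqref{eq:headline} holds.
\end{theorem}

\begin{proof}
For the lower bound, add zero summands so that $n\ge k+1$. With all $m_i=1$,
Proposition~\ref{prop:F} gives $a_D=k+\theta$. By \eqref{eq:Gpiece}, for
$j<a<j+1$,
\[
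G(a)=\frac{(j+\delta)(r-1)^j}{r^{j+1}},\qquad
\frac{d}{da}\log G(a)=\frac{j+1-r}{r(r-1)}<0 .
\]
So Theorem~\ref{thm:main} gives the bound $G(k+\theta)$. The system
\eqref{eq:extremal} attains it with $\lceil k+\theta\rceil$ nonzero summands.

For $\delta=1$ we have $D=k^2+(2k+1)\theta\ge a_D^2$. Also
$G(a)\ge(1-1/r)^a=(1+1/a)^{-a}$, and the last function decreases to $1/e$. This
proves \eqref{eq:headline}.
\end{proof}

For $\delta=1$ and $1<D<n^2$, the bound is strictly larger than both
$(1+1/n)^{-n}$ and $1/(1+D)$. Indeed, in this range $a_D<n$ and $a_D<D$, while
$G$ is strictly decreasing and $G(a)\ge1/(1+a)$. Table~\ref{tab:values} gives
some values.

\begin{table}[ht]
\centering
\caption{Bounds on $\Prob[S<1]$ that hold for every $n$, to three decimals.}
\label{tab:values}
\begin{tabular}{lcccccc}
\hline
$D$ & 1 & 2 & 3 & 4 & 9 & 100\\
\hline
$\max\{1/(1+D),\,1/e\}$ & 0.500 & 0.368 & 0.368 & 0.368 & 0.368 & 0.368\\
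Exact minimum & 0.500 & 0.490 & 0.469 & 0.444 & 0.422 & 0.386\\
\hline
\end{tabular}
\end{table}

Letting the $m_i$ tend to zero gives the sharp form of Cantelli's inequality for
compound Poisson sums.

\begin{theorem}\label{thm:poisson}
Let $Z$ be compound Poisson with nonnegative summands and variance
$D\in(0,\infty)$. For $\delta>0$, let $\lambda\in(0,1)$ solve
$\lambda\delta^2=D(1-\lambda)^2$. Then
\[
\Prob[Z\ge\E Z+\delta]\le1-e^{-\lambda}.
\]
Equality holds for $\delta/(1-\lambda)$ times a Poisson variable of mean
$\lambda$.
\end{theorem}

\begin{proof}
Let $Z$ have rate $\nu$ and summands $Y_i$. Take Bernoulli variables $B_i$ of
mean $\nu/n$, with all variables independent, and put $m=\E Z/n$. Then
$S_n=\sum_{i\le n}(B_iY_i-m)$ converges in law to $Z-\E Z$. It has mean zero and
variance at most $\nu\,\E Y_1^2=D$.

Fix $0<t<\delta$. For large $n$, Theorem~\ref{thm:feige} applies to $S_n/m$ at
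threshold $t/m$. It gives $\Prob[S_n<t]\ge(1-m/(a_n+t))^{a_n/m}$, where
$a_n=m(k+\theta)$ satisfies $a_n(a_n+t-m)\le D\le a_n(a_n+t)$. Letting
$n\to\infty$, we obtain $\Prob[Z-\E Z\le t]\ge e^{-a/(a+t)}$, where $a>0$ solves
$a(a+t)=D$. As $t\uparrow\delta$, the ratio $a/(a+t)$ tends to $\lambda$.

The stated multiple of a Poisson variable has variance $D$, and it is below its
mean plus $\delta$ only when it is zero.
\end{proof}

\section{Summary}

We have solved problem \eqref{eq:MP} for all thresholds, all lower bounds on the
summands and all bounds on the total variance. The worst case is always attained
by two-point summands with a common jump size. For \eqref{eq:feige}, this
replaces the constant $0.1798$ of \cite{GHLL}, and the optimal constant $1/e$,
by the exact function of $D$.

The proof uses the variances only through their sum. It does not determine the
minimum when each $\Var X_i$ is bounded separately, or when third and fourth
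moments are also constrained as in \cite{GHLL}.

\appendix
\section{Proof of Theorem~\ref{thm:HN} for finite supports}

This is the cap-move argument of Han and Nie \cite{HN}, written as an induction.
Let $p=\Prob[S<\delta]$. We show that there are $c_i\in[0,m_i]$ with
$\sum c_i=a$ and $p\ge\prod(1-c_i/r)$. Since $z$ majorizes $c$ and
$\log(1-x/r)$ is concave in $x$, Karamata's inequality then gives $p\ge G(a)$.

We allow arbitrary $m_i\ge0$ and use induction on the total number of atoms. If
all $X_i$ vanish, then $p=1$ and $a=0$. Otherwise put $W=\delta-S$ and
$f_i(x)=\E[(W-r)\one_{\{W>0\}}\mid X_i=x]$. Then $\E f_i(X_i)=0$ and
$\sum_i\E[X_if_i(X_i)]=-pV\le0$. So some nonconstant $X_i$ has
$\E[X_if_i(X_i)]\le0$.

Let $x_1<\dots<x_s$ be its atoms, and let
$H_j=\E[f_i(X_i)\one_{\{X_i\le x_j\}}]$. Summation by parts gives
$\sum_{j<s}(x_{j+1}-x_j)H_j\ge0$. Take the least $j$ with $1\le j<s$ and
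$H_j\ge0$. Then $f_i(x_j)\ge0$, and so $\E f_i(\min\{X_i,x_j\})\ge0$.

Let $\Delta=\E(X_i-x_j)_+\le m_i$. Replace $X_i$ by $\min\{X_i,x_j\}+\Delta$,
$m_i$ by $m_i-\Delta$, and $\delta$ by $\delta+\Delta$. The new system, marked by
tildes, has fewer atoms, and $\tilde W=W+(X_i-x_j)_+$. Thus $\tilde p\ge p$, and
the choice of $j$ gives $\tilde r\ge r$. Moreover,
\[
\tilde W_+-W_+\le(X_i-x_j)_+\one_{\{S-X_i+x_j<\delta\}} .
\]
The event on the right is independent of $X_i$ and implies $\tilde W>0$. Hence
$\tilde p\tilde r-pr\le\Delta\tilde p$. With
$d=a-\tilde a=\Delta-(\tilde r-r)\le\Delta$, this reads $p\ge(1-d/r)\tilde p$.
In particular $d\ge0$.

Let $\tilde c$ be the vector given by the induction hypothesis. Then
\[
p\ge\Bigl(1-\frac dr\Bigr)\prod_l\Bigl(1-\frac{\tilde c_l}{r}\Bigr)
\ge\Bigl(1-\frac{\tilde c_i+d}{r}\Bigr)
\prod_{l\ne i}\Bigl(1-\frac{\tilde c_l}{r}\Bigr),
\]
where all factors are positive because $d+\sum_l\tilde c_l=a<r$. Taking
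$c_i=\tilde c_i+d$ and $c_l=\tilde c_l$ for $l\ne i$ completes the induction.
\qed

\end{document}
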